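# Privacy-delay trade-off for Markov time-series: publishing the past while hiding the present

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user may agree to publish old samples of a time-series, provided that the accumulated releases never say anything about its current value. In the framework of Erdogdu and Fawaz, this concedes the past to the adaptive adversary and nothing to the instantaneous one. We ask how long such a user must wait, when the series is a stationary finite Markov chain with known law and the release is online. First, we publish every sample with delay $L$ and error probability at most $2L\beta(L)$, where $\beta$ is the average total variation distance to stationarity. The factor $L$ is necessary in the worst case. Second, when errors are forbidden, we show that slightly more than twice the mixing time of the reversed chain suffices to disclose almost every sample. The factor two is optimal. Third, we consider chains whose separation distance at time $d$ tends to zero. Any one sample can then be disclosed with delay $d$, with probability tending to one. Nevertheless, the worst-case fraction of samples that must miss a deadline $L\in[d,2d-1]$ tends to exactly $(2d-1-L)/d$.**

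## I. Introduction

Many records are sensitive only while they are fresh. A household may not mind disclosing last month's appliance use, while objecting to any inference about what is running now. The usual remedy is an embargo: each sample is published after a fixed delay. Since old samples are correlated with the present, an embargo generally leaks. Removing this leak is delicate. A decision to alter or withhold a sample is itself informative, and it stays on the record when later samples are released.

Erdogdu and Fawaz [1] distinguish an *instantaneous* adversary, who estimates each private sample once, at the time it is generated, from an *adaptive* adversary, who may revise all earlier estimates. They describe the former as weaker and treat the two separately. Playing one against the other raises a new question. *If the instantaneous adversary must learn exactly nothing, how soon can the adaptive one be told everything?*

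**Contributions:** We study this question for stationary finite Markov chains with known law.

First, we construct an online mapping with zero instantaneous leakage whose error at delay $L$ is at most $2L\beta(L)$, and we match this order by an example. Combined with blocking, this places the threshold for approximate publication at the total variation mixing time, averaged over the initial state.

Second, we construct a private mapping that never errs. It meets a deadline slightly above twice the mixing time of the reversed chain.

Third, we find the exact worst-case delay profile of error-free publication when the separation distance at time $d$ tends to zero. The profile is uniform on $\{d,\dots,2d-1\}$, although any single sample needs only delay $d$. Thus disclosures that are individually harmless can be incompatible.

**Related Work:** Age-dependent differential privacy [2] uses staleness to protect the current state. It bounds a generally positive privacy loss through the coefficient $\Delta$ defined below, whereas we require zero leakage from the entire transcript. Perfect privacy for Markov data appears in ON-OFF privacy [3], and in [4], which hides the initial state by redacting up to a strong stationary time. Here the protected state moves with time and the old states are the ones to be published. That a release can reveal much about a dataset while being independent of individual samples is studied, in a static setting, in [5].

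For a *single* sample, our two tasks are handled by classical tools: Berbee's coupling [6] when errors are allowed, and the strong stationary times of Aldous and Diaconis [7] when they are not. Applying these tools to disjoint blocks handles a stream, but doubles the delay. We show that this doubling is avoidable in the first case and, for some chains, unavoidable in the second.

The closest construction for a whole stream is Fill's perfect sampling algorithm [8], [9]. Read as a privacy mapping, it releases at time $t$ a random update map of the reversed chain, conditioned to send the current state to the previous one. These maps are independent of the current state, and they reveal an old state once their composition is constant. The delay is therefore the coalescence time of a Markovian coupling, which can be exponential even for rapidly mixing reversible chains [10]. Our bounds depend on mixing alone.

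## II. A Framework for Delayed Publication

We write $[T]=\{1,\dots,T\}$ and $S^t=(S_1,\dots,S_t)$. Total variation distance is denoted by $\mathrm{TV}$.

### A. Setting

Throughout, a *chain* is a stationary Markov chain $(S_t)_{t\ge1}$ on a finite set $\mathcal S$, with known kernel $P$ and marginal $\pi>0$. Its reversed kernel is $P_*(y,x)=\pi(x)P(x,y)/\pi(y)$.

An *online mapping* releases at time $t$ a finite-valued $Y_t$, computed from $S^t$ and from private randomness independent of the chain. Equivalently, it is a sequence of kernels $p(y_t\mid s^t,y^{t-1})$.

We take the data to be published to be the chain itself. If the user also holds data $X_t$ emitted from $(S_{t-1},S_t)$, as in a stationary version of the hidden Markov model of [1], then $(S_t,X_t)$ is again a chain and our mappings apply to it.

### B. Privacy Metric

Under the log-loss, the gain of the instantaneous adversary, defined in [1, Eqs. (4)–(8)], equals $\sum_{i\le t}I(S_i;Y^i)$.

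**Definition 1.** *An online mapping is* private *if $I(S_t;Y^t)=0$ for every $t$.*

In [1, Lemma III.2] this gain is identified with the directed information $\sum_{i\le t}I(S_i;Y^i\mid S^{i-1})$. The two quantities differ in general, and we use the operational one. Postponing a private mapping by one step makes both vanish.

### C. Utility Metrics

We say that $S_t$ is *disclosed at time $u$* if its posterior given the observed $Y^u$ is a point mass.

**Definition 2.** *For a delay $L\ge1$, the* error rate *and the* late fraction *are*
$$D(L)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr(\hat S_t\ne S_t),$$
$$\Lambda(L)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr(S_t\text{ is not disclosed at time }t+L).$$
*The infima are over private online mappings and, for $D$, over estimators $\hat S_t=\hat S_t(Y^{t+L})\in\mathcal S$.*

Thus $D(L)$ is the least Hamming distortion attainable online at zero instantaneous leakage, when the useful data is $X_t=S_{t-L}$.

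### D. Mixing Coefficients

Let $\kappa_n(x,y)=P^n(x,y)/\pi(y)$, and define
$$\beta(n)=\sum_x\pi(x)\,\mathrm{TV}(P^n(x,\cdot),\pi),\qquad \Delta(n)=\max_{y,y'}\mathrm{TV}(P_*^n(y,\cdot),P_*^n(y',\cdot)),$$
$$s(n)=\max_{x,y}\,(1-\kappa_n(x,y)),\qquad \bar s(n)=\sum_x\pi(x)\max_y\,(1-\kappa_n(x,y)),$$
$$\psi(n)=\sum_x\pi(x)\big(\max_y\kappa_n(x,y)-\min_y\kappa_n(x,y)\big).$$
Here $s$ is the separation distance. We use the standard facts that $\beta\le\Delta\le s$, that $\bar s\le s$, and that $\beta$ and $\Delta$ are non-increasing.

## III. Analysis of the Publication Delay

All proofs are in the appendix. We begin with the limits imposed by a single sample.

**Lemma III.1.** *For every chain and $L\ge 1$,*
$$D(L)\ge\max\Big\{\tfrac12\beta(L),\ 1-2\sqrt{1-\beta(L)}\Big\},\qquad \Lambda(L)\ge\bar s(L).$$

### A. Publication with errors

Our first mapping keeps a decoy for the last $L+1$ samples. The decoy always ends at the true present, but its first entry is independent of the present.

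Let $\mu_n$ be the law of $n+1$ consecutive states. Let $Q$ be the following law on $\mathcal S^{L+1}$. The two endpoints are drawn independently from $\pi$, and the interior is drawn from $\mu_L$ conditioned on them. If the endpoints have probability zero under $\mu_L$, the interior is arbitrary. Then $\mathrm{TV}(Q,\mu_L)=\beta(L)$. Extend $Q$ by one step in either direction:
$$Q^+(x_0,\dots,x_{L+1})=Q(x_0,\dots,x_L)\,P(x_L,x_{L+1}),$$
$$Q^-(x_0,\dots,x_{L+1})=P_*(x_1,x_0)\,Q(x_1,\dots,x_{L+1}).$$

Under both laws, $(x_0,x_{L+1})$ has law $\pi\otimes\pi$. Coupling them maximally, conditionally on this pair, gives a kernel $\mathsf K$ that carries $Q^+$ to $Q^-$ and fixes both endpoints. Likewise, a maximal coupling conditional on the last entry gives a kernel $\mathsf K_0$ that carries $\mu_L$ to $Q$ and fixes that entry.

> **Algorithm 1** Decoy mapping
>
> **Start:** Release blanks up to time $L$. At time $L+1$, apply $\mathsf K_0$ to $S^{L+1}$ to obtain the window $V$.
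>
> **Update:** At each time $u>L+1$, append $S_u$ to $V$, apply $\mathsf K$, and delete the first entry.
>
> **Output:** At each time $u\ge L+1$, release the first entry of $V$ as $\hat S_{u-L}$.

**Theorem III.2.** *For every chain and $L\ge1$, Algorithm 1 is private, the series $(\hat S_t)$ has the same law as $(S_t)$, and*
$$\Pr(\hat S_t\ne S_t)\le 2L\beta(L)\quad\text{for all }t.$$
*Conversely, for every $L\ge1$ and $\varepsilon\in(0,1)$, some chain has $\beta(L)\le\varepsilon$ and $D(L)\ge\frac15\min\{1,L\varepsilon\}$.*

### B. Publication without errors

A mapping that never errs can only withhold. Our second mapping publishes for as long as a uniform random variable stays below a decreasing weight. The weight cancels the dependence between the published prefix and the present.

Let $\theta(L)$ be the smallest among $\psi(L)$ and the numbers $\beta(a)+\Delta(L-a)$ for $1\le a<L$. According to which of these attains the minimum, set
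$$\Gamma_n=1\qquad\text{or}\qquad \Gamma_n=\prod_{j\le n}\min\{1,\,1/\kappa_a(S_j,S_{j+a})\}.$$
Define
$$\rho_n(y)=\mathbb E[\Gamma_n\mathbf 1\{S_{n+L}=y\}\mid S^n]/\pi(y),$$
and let $\rho_n^-$ and $\rho_n^+$ be its minimum and maximum over $y$. The weight is
$$w_n=\Gamma_n\,\frac{\rho_n^-}{\rho_n(S_{n+L})}\,\prod_{j<n}\frac{\rho_j^-}{\rho_j^+}.\tag{1}$$
It is a function of $S^{n+L}$, and its denominators are almost surely positive.

> **Algorithm 2** Thinning mapping (one cycle, with time counted from its start)
>
> **Start:** Draw $U$ uniformly from $[0,1]$, and wait until time $L+1$.
>
> **At time $n+L$, for $n=1,2,\dots$:**
>
> - If $U<w_n$, release $S_n$. If moreover $n=1$, release all unpublished samples of earlier cycles.
> - Otherwise, release a stop symbol and begin a new cycle, whose time $1$ is the present time.

**Theorem III.3.** *For every chain and $L\ge1$, Algorithm 2 is private and gives*
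$$\Lambda(L)\le 2L\,\theta(L).$$
*If $\theta(L)<1$, then almost surely it eventually discloses every sample.*

The factor $L$ in both theorems can be traded for a little extra delay.

**Corollary III.4.** *For every chain and all integers $a,m\ge1$,*
$$D(a+3m)\le2\Big(\frac am+2\Big)\beta(a),\qquad \Lambda(2a+5m)\le8\Big(\frac am+2\Big)\Delta(a).$$

Consider a sequence of chains with $a\to\infty$, fix $\eta>0$, and take $m$ proportional to $a$. If $\beta(a)\to0$, the error rate at delay $(1+\eta)a$ tends to zero. If $\Delta(a)\to0$, the late fraction at delay $(2+\eta)a$ tends to zero. By Lemma III.1, the error rate tends to one at any delay where $\beta$ does. Hence $D$ has a cutoff wherever $\beta$ has one.

### C. The exact cost of disclosing every sample

By [7], any one sample can be disclosed privately with delay $d$ and probability $1-\bar s(d)$. If $s(d)=0$, a plain embargo discloses all samples with delay $d$. One might expect nearly the same when $s(d)$ is very small. This is false.

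**Theorem III.5.** *Let $d\ge2$.*

*(a) For every chain and $d\le L\le 2d-1$,*
$$\Lambda(L)\le\frac{2d-1-L}{d}+\bar s(d).$$

*(b) For every $\delta>0$, there is an ergodic chain with $s(d)\le\delta$ such that, for all $d\le L\le2d-1$,*
$$\Lambda(L)\ge\frac{2d-1-L}{d}-\delta.$$

*Consequently, for $d\le L\le 2d-1$,*
$$\lim_{\delta\downarrow0}\ \sup_{\text{chains}:\ s(d)\le\delta}\Lambda(L)=\frac{2d-1-L}{d}.$$

Part (a) is attained by publishing disjoint blocks of length $d$. Part (b) says that this simple schedule is minimax optimal for all deadlines at once.

On the chain of part (b), Theorem III.2 gives $D(d)\le2d\delta$. With delay $d$, almost every sample can therefore be guessed correctly, while only about one in $d$ can be known with certainty.

## IV. Examples

**A household with $n$ appliances:** At each step, one appliance is chosen uniformly and its ON/OFF state is redrawn by a fair coin. This is the lazy walk on $\{0,1\}^n$. It has total variation cutoff at $\frac12n\ln n$ and separation cutoff at $n\ln n$ [11, Ch. 18]. By symmetry and reversibility, $\bar s=s$, the coefficient $\beta$ is the worst-case total variation distance, and $\Delta\le2\beta$. For $L=\lceil cn\ln n\rceil$, Lemma III.1 and Corollary III.4 give the following limits as $n\to\infty$.

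| | $0<c<\frac12$ | $\frac12<c<1$ | $c>1$ |
|---|---|---|---|
| $D(L)$ | 1 | 0 | 0 |
| $\Lambda(L)$ | 1 | 1 | 0 |

In particular, the factor two in Corollary III.4 cannot be lowered, even for reversible chains.

**The smallest conflict:** For $d=L=2$, the building block in Theorem III.5(b) passes through four states,
$$b\ \to\ (b,c)\ \to\ (b',c')\ \to\ c''.$$
Usually $b'$ is fresh, but on a rare event it copies $b$. One particular value of $c''-c$ receives essentially all its probability from that rare event. To disclose $b$ while $b'$ is in the present, the mapping must withhold on almost all of the rare event. Once $b$ has been disclosed, that value of $c''-c$ is therefore almost excluded. Disclosing $c$ would then leak information about $c''$.

## V. Conclusion

For a stationary finite Markov chain, the past can be published while the instantaneous adversary of [1] learns nothing. With rare errors, the required delay is set by total variation mixing. Without errors, about twice the reversed mixing time suffices. If only a vanishing separation distance at time $d$ is guaranteed, no online mapping improves on disjoint blocks in the worst case.

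The chains proving this last statement have large state spaces and are not reversible. We leave open whether reversible chains can behave in the same way, and whether the factor $L$ in Theorem III.3 is necessary.

## Appendix A: Proofs

Let $B$ be an event determined by $S^u$ and the private randomness. Call $B$ *neutral at time $u$* if $\Pr(B,S_u=y)=\Pr(B)\pi(y)$ for all $y$. A mapping is private exactly when every event $\{Y^u=y^u\}$ is neutral at time $u$.

**Lemma A.1** (Closure rules). *An event neutral at time $u$ is neutral at all later times. Disjoint unions of events neutral at time $u$, and differences $B\setminus B'$ of such events with $B'\subseteq B$, are neutral at time $u$.*

*Proof:* The first claim follows from the Markov property and $\pi P=\pi$. The others follow from additivity. ∎

### A. Proof of Lemma III.1

Fix $t$. Let $q$ be the law of $\hat S_t$, let $p=\Pr(\hat S_t\ne S_t)$, and write $\beta=\beta(L)$. By privacy, $(\hat S_t,S_{t+L})$ has law $q\otimes\pi$. This law is within $p$ of the law of $(S_t,S_{t+L})$, and within $p$ of $\pi\otimes\pi$. Hence $\beta\le2p$.

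Next,
$$\Pr(\hat S_t=S_t=x,\ S_{t+L}=y)\le\pi(y)\min\{\pi(x)\kappa_L(x,y),\,q(x)\}.$$
Let $\lambda\ge1$. The states with $q(x)>\lambda\pi(x)$ have $\pi$-mass at most $1/\lambda$. The other states contribute at most
$$\lambda\sum_{x,y}\pi(x)\pi(y)\min\{\kappa_L(x,y),1\}=\lambda(1-\beta)$$
to the success probability. Taking $\lambda=(1-\beta)^{-1/2}$ gives $1-p\le2\sqrt{1-\beta}$.

Finally, let $B_x$ be the event that $Y^{t+L}$ discloses $S_t$ with value $x$. It is neutral at time $t+L$, so $\Pr(B_x)\pi(y)\le\pi(x)P^L(x,y)$ for every $y$. Minimizing over $y$ and summing over $x$ gives $\sum_x\Pr(B_x)\le1-\bar s(L)$. ∎

### B. Proof of Theorem III.2

*Privacy.* The kernels fix the last entry, so the window always ends with the true current state. We claim that at time $t+L$, the pair $(\hat S^{t-1},V)$ has law
$$\Big[\prod_{i<t}P_*(y_{i+1},y_i)\Big]\,Q(v_0,\dots,v_L),\qquad\text{where }y_t=v_0.\tag{2}$$
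This holds for $t=1$ by the choice of $\mathsf K_0$.

Suppose it holds for $t$. Given everything generated so far, the next state has law $P(v_L,\cdot)$. Appending it therefore replaces $Q$ by $Q^+$ in (2). The bracket depends on the window only through $v_0$, which $\mathsf K$ fixes. Applying $\mathsf K$ thus replaces $Q^+$ by $Q^-$, and the result is (2) for $t+1$.

Under $Q$ the endpoints are independent with law $\pi$. So (2) shows that $\hat S^t$ has the law of $S^t$ and is independent of $S_{t+L}$.

*Error.* Both $Q^+$ and $Q^-$ are at distance $\beta(L)$ from $\mu_{L+1}$. Their endpoint laws agree, so each application of $\mathsf K$ changes its input with probability $\mathrm{TV}(Q^+,Q^-)\le2\beta(L)$. Similarly, $\mathsf K_0$ changes its input with probability $\beta(L)$. The sample $S_t$ enters the window with its true value, and can be altered before release only at times $t+1,\dots,t+L$. A union bound gives $2L\beta(L)$.

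*Converse.* Let $N=100$. For $t\in\mathbb Z$, let $b_t$ be uniform on $[N]$ and let $e_t$ be Bernoulli$(\varepsilon)$, all independent. Then
$$S_t=(b_{t-L+1},\dots,b_t;\ e_{t-L+1},\dots,e_t;\ e_tb_{t-L})$$
is a chain. Given $S_t$, the law of $S_{t+L}$ agrees with $\pi$ on $\{e_{t+L}=0\}$. Hence $\beta(L)\le\varepsilon$.

Take a private mapping with error probabilities $p_t$, and fix $t\ge L$. For $t-L<j\le t$, let $\hat b_{j,t}$ be the entry of $\hat S_t$ that estimates $b_j$. Let $B_j$ be the event that $j$ is the largest index in this range with $e_{j+L}=1$. These events are disjoint, and $\Pr(B_j)=\varepsilon(1-\varepsilon)^{t-j}$.

When $e_{j+L}=1$, the state $S_{j+L}$ contains $b_j$. The estimate $\hat b_{j,j}$ is independent of that state, and the later coins are independent of both. Thus
$$\Pr(B_j,\ \hat b_{j,j}=b_j)=\Pr(B_j)/N.$$
Also, $B_j$ is determined by $S_{t+L}$, while $\hat b_{j,j}$ and $\hat b_{j,t}$ are determined by $Y^{t+L}$. Privacy gives
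$$\Pr(B_j,\ \hat b_{j,t}\ne\hat b_{j,j})\le\Pr(B_j)(p_t+p_j).$$
Together these imply
$$p_t\ge\sum_j\Pr(B_j)\,(1-1/N-p_t-p_j).$$
Put $\alpha=1-(1-\varepsilon)^L$, so that $\alpha\ge(1-e^{-1})\min\{1,L\varepsilon\}$. Averaging over $t$ yields
$$D(L)\ge\frac{\alpha(1-1/N)}{1+2\alpha}\ge\frac15\min\{1,L\varepsilon\}.\qquad∎$$

### C. Proof of Theorem III.3

*One cycle.* Put $z_n=\Gamma_n\prod_{j\le n}\rho_j^-/\rho_j^+$, with $z_0=\Gamma_0=1$. Since $\Gamma_n$ is non-increasing, (1) gives
$$z_n\le w_n\le z_{n-1}.$$
So the weights are non-increasing and lie in $[0,1]$. If $K$ is the number of successful steps in the cycle, then $\{K\ge n\}=\{U<w_n\}$. By the definition of $\rho_n$,
$$\mathbb E[w_n\mathbf 1\{S_{n+L}=y\}\mid S^n]=\pi(y)\,\rho_n^-\prod_{j<n}\frac{\rho_j^-}{\rho_j^+},$$
where both sides vanish if $\rho_n(y)=0$. Hence $\{S^n=s^n,K\ge n\}$ is neutral at time $n+L$.

The event corresponding to a stop at time $n+L$ is
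$$\{S^{n-1}=s^{n-1},K\ge n-1\}\ \setminus\ \bigcup_{s_n}\{S^n=s^n,K\ge n\}.$$
It is neutral at time $n+L$ by Lemma A.1. Thus every partial or complete transcript $\sigma$ of a cycle started from $\pi$ satisfies
$$\Pr(\sigma,\ \text{current state}=y)=c(\sigma)\pi(y)\tag{3}$$
for some number $c(\sigma)$.

*Successive cycles.* Let $o$ be a transcript ending with a stop at time $\tau$, and assume inductively that it is neutral at time $\tau$. Given $o$, the process $(S_\tau,S_{\tau+1},\dots)$ is a stationary chain. If the new transcript $\sigma$ contains no sample, then (3) gives $\Pr(o,\sigma,y)=\Pr(o)c(\sigma)\pi(y)$.

Otherwise $\sigma$ specifies a value $x$ of $S_\tau$, and a backlog $\xi$ is released too. The backlog is determined by the history up to $\tau$. The Markov property and (3) give
$$\Pr(o,\xi,\sigma,y)=\Pr(o,\xi,S_\tau=x)\,\frac{c(\sigma)}{\pi(x)}\,\pi(y).$$
Both expressions are proportional to $\pi(y)$, which proves privacy. The argument also shows that successive cycles have independent, identically distributed values of $K$.

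*Length of a cycle.* We have
$$z_{n-1}-z_n\le(\Gamma_{n-1}-\Gamma_n)+\Gamma_n(1-\rho_n^-/\rho_n^+).$$
Since $\mathbb E[\Gamma_n\mid S^n]=\sum_y\pi(y)\rho_n(y)\le\rho_n^+$, it follows that
$$\mathbb E[z_{n-1}-z_n]\le\mathbb E[\Gamma_{n-1}-\Gamma_n]+\mathbb E[\rho_n^+-\rho_n^-].\tag{4}$$
If $\Gamma_n=1$, then $\rho_n=\kappa_L(S_n,\cdot)$ and the right side is $\psi(L)$.

In the other case, the first term is at most
$$\sum_{x,y}\pi(x)\pi(y)(\kappa_a(x,y)-1)_+=\beta(a).$$
For the second term we split the path at time $n+a$, as in the classical comparison of separation with total variation [7], [11]. Let
$$f_n(x)=\mathbb E[\Gamma_n\mathbf 1\{S_{n+a}=x\}\mid S^n]/\pi(x).$$
The last factor of $\Gamma_n$ ensures $0\le f_n\le1$. The Markov property gives $\rho_n(y)=\sum_xP_*^{L-a}(y,x)f_n(x)$, so $\rho_n^+-\rho_n^-\le\Delta(L-a)$.

In both cases, (4) is at most $\theta=\theta(L)$. Hence $\Pr(K\ge n)\ge\mathbb Ez_n\ge1-n\theta$. If $\theta=0$, the first cycle never ends and no sample is late. Otherwise,
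$$L+\mathbb EK\ge\sum_{n\ge0}(1-n\theta)_+\ge\frac1{2\theta}.$$
A finite cycle accounts for $K+L$ samples, of which at most $L$ are late. By the elementary renewal theorem, the late fraction is at most $L/(L+\mathbb EK)\le2L\theta$, the ratio being zero if $\mathbb EK=\infty$.

Finally, each cycle clears the backlog with probability at least $1-\theta$. This proves the last assertion. ∎

### D. Proof of Corollary III.4

Consecutive blocks of $m$ samples form a chain. Its density ratio at lag $k$ is $\kappa_{(k-1)m+1}$, evaluated at the last entry of the earlier block and the first entry of the later one. Its coefficients at lag $k$ are therefore $\beta((k-1)m+1)$ and $\Delta((k-1)m+1)$.

Take $k=\lceil(a-1)/m\rceil+1$, so that $(k-1)m+1\ge a$ and $km\le a+2m$. Run Algorithm 1 on the blocks with delay $k$, or Algorithm 2 with delay $2k$, releasing only at the ends of blocks. By Lemma A.1, privacy holds at the intermediate times too.

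In the first case, each sample is delayed by less than $(k+1)m\le a+3m$, with error at most $2k\beta(a)$. In the second, samples in timely blocks are delayed by less than $(2k+1)m\le2a+5m$. The late fraction is at most $4k(\beta(a)+\Delta(a))\le8k\Delta(a)$. ∎

### E. Proof of Theorem III.5

*Part (a).* Let $\ell(x)=\min_y\kappa_d(x,y)$. At time $(j+1)d$, for $j\ge1$, release $S^{jd}$ with probability $\ell(S_{jd})/\kappa_d(S_{jd},S_{(j+1)d})$. Release a blank otherwise, and at all other times. For any earlier transcript $o$,
$$\Pr(o,\ S^{jd}=s^{jd},\ \text{release},\ S_{(j+1)d}=y)=\Pr(o,S^{jd}=s^{jd})\,\ell(s_{jd})\,\pi(y).$$
So transcripts ending with a release are neutral. Those ending with a blank are neutral by induction and Lemma A.1.

Each attempt fails with probability $\bar s(d)$. On success, the samples $S_{(j-1)d+1},\dots,S_{jd}$ have delays $2d-1,\dots,d$. Exactly $2d-1-L$ of these exceed $L$, which proves (a).

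*Part (b).* The case $L=2d-1$ is trivial. For $d\le L\le2d-2$, put $g=2d-1-L\ge1$. An *$L$-pattern* is a sequence of integers $0=t_0<\dots<t_r$ such that
$$t_{i+1}-t_i\le g\quad\text{for all }i<r,\qquad t_{r-1}\le L-d<t_r.$$
In particular, $1\le r\le t_r\le d-1$. Let $M$ be the number of pairs consisting of such an $L$ and an $L$-pattern. It depends only on $d$.

We build a chain in which a given translate of a pattern is almost never disclosed entirely on time. Take an integer $q\ge d$, and set
$$H=\mathbb F_2^{3q},\qquad \varepsilon=2^{-q},\qquad N=|H|=\varepsilon^{-3}.$$

*Step 1: a component for one pattern.* Choose linearly independent $h,v_0,\dots,v_{r-1}\in H$. Draw the following variables independently, for $0\le i<r$:

- $b_i$, $\tilde b_i$ and $c$, uniform on $H$;
- coins $m_i$ and $n_i$, each Bernoulli$(\varepsilon)$;
- $G$, which is $0$ with probability $\varepsilon$ and is otherwise uniform on $H\setminus\{h\}$.

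Put $b_i'=b_i$ if $m_i=1$, and $b_i'=\tilde b_i$ otherwise. For $j\in\mathbb Z$, the state $W_j$ of the component consists of:

- $b_i$, if $t_i\le j<t_i+d$;
- $b_i'$, if $t_i+d\le j\le t_i+L$;
- a counter $C_j$, if $t_r\le j\le t_r+L$.

The counter starts at $C_{t_r}=c$. It is incremented by
$$m_iv_i\ \text{ at time }t_i+d,\qquad n_i(h+v_i)\ \text{ at time }t_i+L+1,\qquad G\ \text{ at time }t_r+d.$$
All these times lie in $(t_r,t_r+L]$. We regard each variable as drawn when it is first used.

Each $W_j$ is a function of $W_{j-1}$ and fresh randomness, and $W_j$ is empty unless $0\le j<3d$. Given the coins and $G$, the entries of $W_j$ are independent and uniform. So $W_j$ is uniform.

*Step 2: the component mixes in $d$ steps.* We claim that for all $j,w,w'$,
$$\Pr(W_{j+d}=w'\mid W_j=w)\ge(1-\varepsilon)^{2d}\Pr(W_{j+d}=w').\tag{5}$$

Every $b_i$ or $b_i'$ in $W_{j+d}$ was created during $(j,j+d]$, because $L<2d$. Suppose first that the counter is absent at one of the times $j$ and $j+d$. If all coins tossed during $(j,j+d]$ are zero, then $W_{j+d}$ is uniform and independent of $W_j$. This gives (5).

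Otherwise $t_r\le j\le t_r+L-d$, so $G$ is drawn during $(j,j+d]$. Consider the interval
$$J=[\,j-d+1,\ j+d-L-1\,],$$
which contains $g$ integers. Its right end is at least $t_0=0$, and its left end is at most $t_r-g\le t_{r-1}$. The gaps of the pattern are at most $g$, so $J$ contains some $t_i$ with $i<r$. For this $i$, both $m_i$ and $n_i$ are tossed during $(j,j+d]$, and $b_i'$ is absent from $W_{j+d}$.

Let $v$ be the counter increment prescribed by $w$ and $w'$.

- If $v\ne h$, require $G=v$ and all coins tossed during $(j,j+d]$ to be zero.
- If $v=h$, require $G=0$, $m_i=n_i=1$, and all other coins tossed during $(j,j+d]$ to be zero.

Since $\varepsilon^3=1/N$, either event has probability at least $(1-\varepsilon)^{2r+1}/N$. It produces the increment $v$, and leaves the other entries of $W_{j+d}$ uniform and independent of $W_j$. As $2r+1\le2d$, this proves (5).

*Step 3: the stationary chain.* For each of the $M$ pairs and each $\sigma\in\mathbb Z$, run an independent copy of the component with its time origin at $\sigma$. Let $S_t$ list the states of all copies of age $0,\dots,3d-1$, ordered by age.

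This is a chain with uniform marginal. It is ergodic, because $S_t$ and $S_{t+3d}$ are independent. Copies started after time $t$ are independent of $S_t$. Multiplying (5) over the $3dM$ copies listed in $S_t$ gives
$$s(d)\le6d^2M\varepsilon.\tag{6}$$

*Step 4: a pattern is rarely disclosed on time.* Fix a private online mapping and a copy with origin $\sigma\ge1$. Count time from $\sigma$. Let $A_i$ be the event that the sample at time $t_i$ is disclosed at time $t_i+L$, and let $A=\bigcap_{i=0}^rA_i$.

Let $i<r$. On $A_i$, the transcript at time $t_i+L$ determines $b_i$. The uniform variable $b_i'$ belongs to the state at that time, so it is independent of this transcript. Therefore
$$\Pr(A_i,\ m_i=1)\le\Pr(A_i,\ b_i'=b_i)\le1/N.$$
The coin $n_i$ is tossed afterwards, and the mapping is online. Hence
$$\Pr(A_i,\ m_i=n_i=1)\le\varepsilon/N.\tag{7}$$

The total increment of the counter is
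$$Z=C_{t_r+L}-c=G+R,\qquad R=\sum_{i<r}\big(m_iv_i+n_i(h+v_i)\big).$$
The transcript at time $t_r+L$ determines whether $A$ occurs, and on $A$ it determines $c$. By privacy it is independent of the uniform variable $C_{t_r+L}$. Thus
$$\Pr(A,\ Z=h)=\Pr(A)/N.\tag{8}$$

We bound the left side by distinguishing two cases.

- If $G=0$, then $R=h$. Linear independence forces $m_i=n_i=1$ for some $i$. By (7), this case contributes at most $r\varepsilon/N$.
- If $G\ne0$, then $R\ne0$, because $G$ never equals $h$. Each nonzero value of $G$ has probability at most $(1-\varepsilon)/(N-1)\le1/N$, and $G$ is independent of $R$. This case contributes at most $\Pr(R\ne0)/N\le2r\varepsilon/N$.

Comparing with (8) gives
$$\Pr(A)\le3d\varepsilon.\tag{9}$$

*Step 5: counting.* Fix $L$, and let $\mathcal T\subseteq[T]$ be the random set of times $t$ such that $S_t$ is disclosed at time $t+L$. Delete every point that begins a translate of an $L$-pattern contained in $\mathcal T$. By (9), at most $3dM\varepsilon T$ points are deleted in expectation. The remaining set $\mathcal T'$ contains no translate of an $L$-pattern.

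Split $\mathcal T'$ into maximal runs whose consecutive gaps are at most $g$. Each run has span at most $L-d$, since otherwise one of its initial segments would be a translate of a pattern. So each run has at most $L-d+1=d-g$ points, and it is followed by at least $g$ integers outside $\mathcal T'$. Consequently,
$$|\mathcal T'|\le\frac{d-g}{d}\,(T+g).$$
Letting $T\to\infty$ gives
$$\Lambda(L)\ge\frac gd-3dM\varepsilon.$$
Choose $q$ so large that $6d^2M\varepsilon\le\delta$. Together with (6), this proves (b). The limit formula follows from (a), (b) and $\bar s\le s$. ∎
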